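\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\gf}{\nabla f}
\newcommand{\E}{\mathcal E}

\title{Counting the Line Searches of Adaptive Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method A$^2$GD of Xu and Chen combines momentum with an uncapped secant step size and backtracks only when an accumulated perturbation is positive. They ask how often this can happen. We study the smooth strongly convex case with a known, fixed convexity parameter. On a planar function with large condition number $\kappa$, line search is activated forever, at all but an $O(\kappa^{-1/2})$ fraction of the iterations. We then add one guard: the curvature estimate may not decrease after a step of relative length at most $\chi$, for an arbitrarily small $\chi>0$. With this guard there are $O(\sqrt\kappa\,(\log\kappa\log(\kappa/\chi)+\mathcal N))$ activations in any dimension, where $\mathcal N$ counts the dyadic scales around the minimizer at which the gradient is not close to linear. The term $\sqrt\kappa\,\mathcal N$ is sharp. For every objective in the class, after almost every linear perturbation, line search stops and the convergence exponent is twice the certified one.
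\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}
\min_{x\in\mathbb R^d} f(x),
\end{equation}
with $f$ $\mu$-strongly convex and $L$-smooth, where $\mu>0$ is known and $L$ is not. The method A$^2$GD of \citet{xu2026} takes its step size $1/L_k$ from the last pair of gradients and adds momentum. It lets its Lyapunov inequality fail at individual steps, provided that earlier steps have saved enough to pay for the failure. In the reported experiments, line search is activated a few times near the start and then essentially disappears. This leaves two questions.

\begin{itemize}[leftmargin=10pt]
\item \textbf{Number of activations.} Is there a nontrivial bound on their total number? Xu and Chen list this as open.
\item \textbf{Stability.} If line search disappears, what keeps an accelerated method stable when its step size can jump by a factor $L/\mu$?
\end{itemize}

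\paragraph{Adaptive step sizes}
Without momentum, the step of \citet{bb1988} needs no safeguard on strongly convex quadratics \citep{raydan1993,dai2002}, even in Hilbert space \citep{azmi2020}. Sharp rates and Lyapunov functions for that iteration were recently obtained by \citet{yang2026a,yang2026b}. Beyond quadratics it can fail to converge \citep{burdakov2019}. The classical proofs rest on the fact that a large eigencomponent of the error is visible in the last step. With momentum this is false, because a component at a turning point does not move.

\paragraph{Backtracking line search}
Nonmonotone tests are the usual safeguard for secant steps \citep{raydan1997,zhang2004}. The test of A$^2$GD applies this principle to an accelerated Lyapunov function. Rejections are easy to count when each one permanently multiplies the curvature estimate by a constant \citep{beck2009,luner2025}. That argument does not apply to an estimate that is reset at every step.

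\paragraph{Line-search free methods}
\citet{malitsky2020}, \citet{li2023} and \citet{borodich2025} obtain global guarantees by capping the growth of the step size. A$^2$GD has no such cap.

\paragraph{Acceleration}
A$^2$GD discretizes the flow of \citet{chen2019}. With fixed steps, such schemes are known to converge asymptotically faster than their basic Lyapunov bound \citep{chen2025}. We prove a gain of this kind for secant steps, and show that it is what turns line search off.

\begin{center}\textsc{Contribution}\end{center}

All results concern A$^2$GD with $\mu_k\equiv\mu$. The first two also require the guard in line~\ref{line:guard} of Algorithm~\ref{alg}, with any tolerance $\chi\in(0,1]$.

\begin{itemize}[leftmargin=10pt]
\item We bound the total number of activations for every $f$ by the number of scales at which $\gf$ is not close to linear (Theorem~\ref{thm:main}). The bound depends on neither the dimension nor the accuracy. On quadratics the method is accelerated even with line search switched off.
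\item If $\gf$ is differentiable at the minimizer, line search stops and the convergence exponent doubles. Under a random linear perturbation this holds almost surely for every $f$, and the expected number of activations is bounded uniformly over the class (Corollaries~\ref{cor:smooth} and~\ref{cor:tilt}).
\item With or without the guard, no bound in terms of $L/\mu$ and $d$ alone exists, and our charge per scale is optimal (Theorem~\ref{thm:lower}). A further test, which uses no oracle call, reduces the total number of rejected trials to $1+\log_3(L/\mu)$ for every $f$ (Proposition~\ref{prop:screen}).
\end{itemize}

\paragraph{Limitations and Extensions}
We do not treat the adaptive update of $\mu_k$, the restart heuristics, or composite objectives. We do not know whether the guard can be removed; Remark~\ref{rem:guard} gives a bound without it. We do not claim that the start-up term of Theorem~\ref{thm:main} is sharp, and it is much larger than the counts seen in practice. The constant in Corollary~\ref{cor:tilt} depends on $d$.

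\paragraph{Background on convex functions}
Let $\mathcal S_{L,\mu}$ be the class of objectives above and $x^*$ the minimizer. Put $\kappa=L/\mu$, and assume $\kappa\ge2$. Write $D_f(x,x')=f(x)-f(x')-\langle\gf(x'),x-x'\rangle$. The secant estimate
\begin{equation}
\widehat L_k=\frac{\|\gf(x_{k+1})-\gf(x_k)\|^2}{2D_f(x_k,x_{k+1})}
\end{equation}
lies in $[\mu,L]$ \citep{nesterov2003}. We set $\widehat L_k=\mu$ if $x_{k+1}=x_k$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Adaptive Gradient Descent Method}

Our main device is a Lyapunov function in a very weak norm. It is easiest to see for gradient descent on $f(x)=\frac12\langle x,Hx\rangle$. Let $x_{k+1}=x_k-Hx_k/L_k$ with $L_k\ge\widehat L_{k-1}$, and put $V_k=\langle x_k,H^{-M}x_k\rangle$. In an eigenbasis of $H$, the condition on $L_k$ gives
\[
\sum_\lambda\lambda^3(\lambda/L_k-1)\,x_{k-1}(\lambda)^2\le0 .
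\]
Hence
\[
\sum_{\lambda>3L_k/2}x_{k-1}(\lambda)^2\le\sum_{\lambda<L_k}x_{k-1}(\lambda)^2\le L_k^MV_{k-1}.
\]
Two steps multiply a component by at most $\kappa^2$, and the components with $\lambda\le3L_k/2$ contract at step $k$. Therefore
\[
V_{k+1}\le\max\{1-\mu/L_k,\,1/2\}^2\,V_k+\kappa^4(2/3)^MV_{k-1}.
\]
For $M$ of order $\log\kappa$ the last term is negligible. A long step can amplify high frequencies, but the weak norm barely registers this.

Momentum creates two difficulties. The secant no longer sees the whole state, and the natural energy of a component can grow as soon as $\lambda>L_k$, so there is no margin like the factor $3/2$.

\section{Adaptive Accelerated Gradient Descent Method}

With $\alpha_k=\sqrt{\mu/L_k}$, one trial of A$^2$GD is
\begin{equation}\label{eq:step}
x_{k+1}=\frac{x_k+\alpha_ky_k-\gf(x_k)/L_k}{1+\alpha_k},\qquad
y_{k+1}=\frac{y_k+\alpha_kx_{k+1}-\alpha_k\gf(x_{k+1})/\mu}{1+\alpha_k}.
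\end{equation}
Its perturbation is
\begin{equation}\label{eq:b}
\begin{aligned}
b_k={}&\frac{\|\gf(x_{k+1})-\gf(x_k)\|^2}{2L_k}-D_f(x_k,x_{k+1})\\
&-\frac{\|\gf(x_k)\|^2}{2L_k}-\frac{\mu\alpha_k(1+\alpha_k)}2\|x_{k+1}-y_{k+1}\|^2 .
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{A$^2$GD with fixed $\mu$ and guard $\chi$}\label{alg}
\KwIn{$x_0,y_0\in\mathbb R^d$, $L_0\in[\mu,3L]$, $\chi\in[0,1]$; set $p_{-1}=0$}
\For{$k=0,1,2,\dots$}{
Compute \eqref{eq:step}, \eqref{eq:b} and $p_k\gets(p_{k-1}+b_k)/(1+\alpha_k)$\;\label{line:trial}
\lIf{$p_k>0$}{$L_k\gets3\widehat L_k$ and go to line~\ref{line:trial}}
$L_{k+1}\gets\widehat L_k$\;
\lIf{$\|x_{k+1}-x_k\|\le\chi\|\gf(x_k)\|/L_k$}{$L_{k+1}\gets\max\{\widehat L_k,L_k\}$}\label{line:guard}
}
\end{algorithm}

For $\chi=0$ this is Algorithm~1 of \citet{xu2026} with $\mu_k\equiv\mu$. The guard then acts only where their quotient is $0/0$. We call iteration $k$ \emph{active} if its first trial is rejected, and a \emph{stall} if the test in line~\ref{line:guard} holds. The value of $L_k$ on entering iteration $k$ is its \emph{proposal}. Unless a trial is mentioned, symbols refer to accepted values.

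A rejection requires $b_k>0$, hence $\widehat L_k>L_k$. Thus an iteration has at most $1+\log_3\kappa$ rejections, and always $L_k\in[\mu,3L]$.

Write $z_k=(x_k,y_k)$, $z^*=(x^*,x^*)$ and
\begin{gather*}
\E_k=f(x_k)-f(x^*)+\tfrac\mu2\|y_k-x^*\|^2,\qquad \Pi_k=\prod_{i<k}(1+\alpha_i),\\
U_k=D_f(x^*,x_k)-\tfrac\mu2\|x_k-x^*\|^2\ge0 .
\end{gather*}

\begin{lemma}[{\citealp[Appendix B]{xu2026}}]\label{lem:id}
The step \eqref{eq:step} satisfies
\[
(1+\alpha_k)\E_{k+1}-\E_k=b_k-\alpha_kU_{k+1}.
\]
\end{lemma}

Define the \emph{ceiling} $B_k=\E_k-p_{k-1}$. Then
\begin{equation}\label{eq:ceiling}
\E_k\le B_k,\qquad B_k=(1+\alpha_k)B_{k+1}+\alpha_kU_{k+1}.
\end{equation}
This gives the certified rate $\E_k\le\E_0/\Pi_k$. An iteration can be active only if the energy $\E_k$ is within a factor $\kappa^C$ of the ceiling. We show that, wherever $f$ resembles a quadratic, the energy falls faster than the ceiling.

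Let $\eta\in[0,1]$. Call a radius $r$ \emph{$\eta$-flat} if there is a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ and
\begin{equation}\label{eq:flat}
\|\gf(x)-H(x-x^*)\|\le\eta\mu r\qquad\text{whenever }\|x-x^*\|\le r .
\end{equation}
Otherwise call it \emph{$\eta$-rough}.

In the next two lemmas, $r$ is $\eta$-flat and $\|z_i-z^*\|\le r$ for $k_0\le i\le k$. The iterates follow \eqref{eq:step} with arbitrary values $L_i\in[\mu,3L]$, each at least as large as its proposal. The proofs are in Appendices A and B.

\begin{lemma}[Decay of the energy]\label{lem:decay}
For $\chi\in(0,1]$ and $\delta\in(0,1)$ there is $K$, depending only on $\kappa,\chi,\delta$, with $\ln K\le C\delta^{-1}\ln\kappa\,\ln(\kappa/(\chi\delta))$ and
\[
\|z_k-z^*\|^2\le K\Bigl((\Pi_{k_0}/\Pi_k)^{2-\delta}\|z_{k_0}-z^*\|^2+\eta r^2\Bigr).
\]
\end{lemma}

\begin{lemma}[Decay of the ceiling]\label{lem:ceiling}
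There is an absolute constant $c_0\in(0,1)$ such that, if all $p_i\le0$,
\[
(\Pi_{k_0}/\Pi_k)^{2-c_0}B_{k_0}\le2B_k+\kappa^C\eta\mu r^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let $f\in\mathcal S_{L,\mu}$ and $\chi\in(0,1]$, and put
\[
n=\lceil C_1\ln\kappa\,\ln(\kappa/\chi)\rceil,\qquad \eta=16^{-n},\qquad r_j=2^{-j}\sqrt{2\E_0/\mu}.
\]
Let $\mathcal N$ be the number of $j\ge0$ for which $r_j$ is $\eta$-rough. Then the entire run of Algorithm~\ref{alg} has at most
\[
5\sqrt\kappa\,(n+\mathcal N)
\]
active iterations. If $r_j$ is $\eta$-flat for all $j\ge j_0$, then no iteration $k\ge5\sqrt\kappa\,(n+j_0)$ is active.
\end{theorem}

\begin{proof}
Normalize to $\mu=1$ and $x^*=0$, and assume $\E_0>0$. We have $\|z_k\|^2\le2B_k$ and $U_k\le\kappa B_k$. Hence \eqref{eq:ceiling} gives
\[
(1+\alpha_k)B_{k+1}\le B_k\le(2+\kappa)B_{k+1}.
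\]
Every trial has $b_k\le\kappa^C\|z_k\|^2$, and a rejected one has $-p_{k-1}<b_k$. Therefore
\begin{equation}\label{eq:active}
\text{iteration $k$ active}\quad\Longrightarrow\quad B_k\le\kappa^C\|z_k\|^2 .
\end{equation}

Say that iteration $k$ has \emph{level} $j$ if $r_{j+1}^2<2B_k\le r_j^2$. Levels do not decrease with $k$. Since $1+\alpha_k\ge2^{\alpha_k}$ and $\alpha_k\ge(3\kappa)^{-1/2}$, a level contains at most $1+2\sqrt{3\kappa}\le5\sqrt\kappa$ iterations. Both assertions thus follow from this claim: \emph{if $r_j$ is $\eta$-flat, no iteration of level $j+n$ is active.}

Suppose that $k$ is such an active iteration. Put $r=r_j$, let $k_0$ be the first iteration of level at least $j$, and set $t=\Pi_{k_0}/\Pi_k\le1$. Then $\|z_i\|\le r$ for all $i\ge k_0$, and
\[
B_{k_0}\ge\frac{r^2}{2(2+\kappa)},\qquad \frac{4^{-n}r^2}8<B_k\le\frac{4^{-n}r^2}2 .
\]
Lemma~\ref{lem:ceiling} yields $t^{2-c_0}\le\kappa^C4^{-n}$. Also $t^{2-c_0/2}\le(t^{2-c_0})^{1+c_0/4}$. By \eqref{eq:active} and Lemma~\ref{lem:decay} with $\delta=c_0/2$,
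\[
4^{-n}\le\kappa^CK\bigl(t^{2-c_0/2}+16^{-n}\bigr)\le\kappa^CK\,4^{-n(1+c_0/4)} .
\]
Thus $n\le C\ln(\kappa K)\le C\ln\kappa\ln(\kappa/\chi)$, which is false when $C_1$ is large.
\end{proof}

The following consequences are proved in Appendix C.

\begin{corollary}\label{cor:smooth}
Let $f\in\mathcal S_{L,\mu}$ and $\chi\in(0,1]$.
\begin{enumerate}[leftmargin=20pt]
\item If $f$ is quadratic, no iteration $k\ge5\sqrt\kappa\,n$ is active. If line search is switched off altogether, then for every $\delta\in(0,1)$, with $K$ as in Lemma~\ref{lem:decay},
\[
\|z_k-z^*\|^2\le K\,\Pi_k^{-2+\delta}\|z_0-z^*\|^2 .
\]
\item If $\nabla^2f$ is $M_2$-Lipschitz, no iteration $k\ge C\sqrt\kappa\,\bigl(n+\ln(1+M_2r_0/\mu)\bigr)$ is active.
\item If $\gf$ is differentiable at the single point $x^*$, then finitely many iterations are active and $\E_k\le\Pi_k^{-2+o(1)}$.
\end{enumerate}
\end{corollary}

The next result needs no second derivative. It is a smoothed analysis in the sense of \citet{spielman2004}.

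\begin{corollary}\label{cor:tilt}
Let $f\in\mathcal S_{L,\mu}$ and $\chi\in(0,1]$. Run Algorithm~\ref{alg} from $y_0=x_0$ on $f-\langle\xi,\cdot\rangle$, where $\xi$ is uniform in the ball of radius $\sigma$ about $0$. Almost surely, the conclusions of Corollary~\ref{cor:smooth}(3) hold for this run. The expected number of active iterations is at most
\[
A(\kappa,\chi,d)+C\sqrt\kappa\,\ln\bigl(1+\mu\|x_0-x^*\|/\sigma\bigr),
\]
where $x^*$ minimizes $f$ and $A$ is a finite constant depending only on its arguments.
\end{corollary}

\begin{remark}\label{rem:guard}
Suppose the guard is omitted, and let $S$ be the number of steps that are stalls for a given $\chi>0$. The claim about level $j+n$ uses the guard only at iterations of levels $j,\dots,j+n$. Hence the unmodified method has at most $5\sqrt\kappa\,(n+\mathcal N+(n+1)S)$ active iterations.
\end{remark}

\section{Worst-Case Behavior}

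Some dependence on the geometry near $x^*$ is unavoidable. The construction is in Appendix D.

\begin{theorem}\label{thm:lower}
Let $\kappa$ exceed a sufficiently large absolute constant, and let $\chi\in[0,1]$.
\begin{enumerate}[leftmargin=20pt]
\item There are $f\in\mathcal S_{\kappa,1}$ on $\mathbb R^2$, initial data $(x_0,y_0,L_0)$ and an integer $m\ge c\sqrt\kappa$ such that every iteration $k\not\equiv m\pmod{m+1}$ of Algorithm~\ref{alg} is active.
\item For every integer $J\ge1$ there are $f\in\mathcal S_{\kappa,1}$ on $\mathbb R^2$ and initial data with at least $c\sqrt\kappa\,J$ active iterations, although all but $J+C\ln\kappa$ of the radii $r_j$ are $0$-flat.
\end{enumerate}
\end{theorem}

So Theorem~\ref{thm:main} is optimal up to a constant factor once $\mathcal N$ dominates the start-up term.

A bound valid for every $f$ can be restored by changing the method. The point $x_{k+1}$ is known before its gradient is evaluated, so we can check in advance whether the savings cover the risk. Start with $\bar L=L_0$. Before evaluating a trial, replace $L_k$ by $\min\{3L_k,\bar L\}$ and recompute $x_{k+1}$, as long as
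\begin{equation}\label{eq:screen}
p_{k-1}+2\bar L^2\bigl(L_k^{-1}-\bar L^{-1}\bigr)\|x_{k+1}-x_k\|^2>0 .
\end{equation}
After each rejection, set $\bar L\gets3\widehat L_k$.

\begin{proposition}\label{prop:screen}
For every $f\in\mathcal S_{L,\mu}$, this variant satisfies $\E_k\le\E_0/\Pi_k$ and rejects at most $1+\log_3\kappa$ evaluated trials in its entire run. If $\chi>0$, the bounds of Theorem~\ref{thm:main} hold for the iterations at which it changes its proposal.
\end{proposition}

\begin{proof}
Suppose an evaluated trial has $\widehat L_k\le\bar L$. Since $D_f(x_k,x_{k+1})\le\langle\gf(x_{k+1})-\gf(x_k),x_{k+1}-x_k\rangle$, we have
\[
\|\gf(x_{k+1})-\gf(x_k)\|\le2\bar L\|x_{k+1}-x_k\|.
\]
Thus $b_k\le2\bar L^2\max\{L_k^{-1}-\bar L^{-1},0\}\|x_{k+1}-x_k\|^2$, and the trial is accepted. A rejection therefore has $\bar L<\widehat L_k\le L$ and more than triples $\bar L$. This proves the count, and the rate follows from \eqref{eq:ceiling}.

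Finally, \eqref{eq:screen} implies the inequality in \eqref{eq:active}, and Lemmas~\ref{lem:decay} and~\ref{lem:ceiling} allow any increase of the proposal up to $3L$. The proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Azmi and Kunisch(2020)]{azmi2020} B. Azmi and K. Kunisch. Analysis of the Barzilai--Borwein step-sizes for problems in Hilbert spaces. \emph{J. Optim. Theory Appl.}, 185, 2020.
\bibitem[Barzilai and Borwein(1988)]{bb1988} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8, 1988.
\bibitem[Beck and Teboulle(2009)]{beck2009} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem[Borodich and Kovalev(2025)]{borodich2025} E. Borodich and D. Kovalev. Nesterov finds GRAAL: optimal and adaptive gradient method for convex optimization. arXiv:2507.09823.
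\bibitem[Burdakov et al.(2019)]{burdakov2019} O. Burdakov, Y.-H. Dai and N. Huang. Stabilized Barzilai--Borwein method. \emph{J. Comput. Math.}, 37, 2019.
\bibitem[Chen and Luo(2019)]{chen2019} L. Chen and H. Luo. First order optimization methods based on Hessian-driven Nesterov accelerated gradient flow. arXiv preprint, 2019.
\bibitem[Chen and Xu(2025)]{chen2025} L. Chen and Z. Xu. HNAG++: a super-fast accelerated gradient method for strongly convex optimization. arXiv preprint, 2025.
\bibitem[Dai and Liao(2002)]{dai2002} Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.}, 22, 2002.
\bibitem[Dorronsoro(1985)]{dorronsoro1985} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.
\bibitem[Li and Lan(2023)]{li2023} T. Li and G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv preprint, 2023.
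\bibitem[Luner and Grimmer(2025)]{luner2025} A. Luner and B. Grimmer. A practical adaptive subgame perfect gradient method. arXiv:2510.21617.
\bibitem[Malitsky and Mishchenko(2020)]{malitsky2020} Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. \emph{ICML}, 2020.
\bibitem[Nesterov(2003)]{nesterov2003} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Springer, 2003.
\bibitem[Raydan(1993)]{raydan1993} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13, 1993.
\bibitem[Raydan(1997)]{raydan1997} M. Raydan. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. \emph{SIAM J. Optim.}, 7, 1997.
\bibitem[Spielman and Teng(2004)]{spielman2004} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{J. ACM}, 51, 2004.
\bibitem[Taylor et al.(2017)]{taylor2017} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
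\bibitem[Villani(2009)]{villani2009} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202, 2009.
\bibitem[Xu and Chen(2026)]{xu2026} Z. Xu and L. Chen. Adaptive accelerated gradient descent methods for convex optimization. arXiv:2601.19013.
\bibitem[Yang and Yuan(2026a)]{yang2026a} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.
\bibitem[Yang and Yuan(2026b)]{yang2026b} S. Yang and Y.-X. Yuan. Lyapunov functions and R-linear convergence for quadratic Barzilai--Borwein dynamics. arXiv:2609.12084.
\bibitem[Zhang and Hager(2004)]{zhang2004} H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.}, 14, 2004.
\end{thebibliography}

\section*{Appendix A: A Lyapunov Function in a Weak Norm}

We prove Lemma~\ref{lem:decay}. Normalize to $\mu=1$, $x^*=0$ and $f(x^*)=0$. Put
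\[
h_k=1/L_k=\alpha_k^2,\quad g_k=\gf(x_k),\quad \Delta_k=x_{k+1}-x_k,\quad q_k=y_k-x_k .
\]
From \eqref{eq:step},
\begin{equation}\label{eq:dq}
\begin{aligned}
(1+\alpha_k)\Delta_k&=\alpha_kq_k-h_kg_k,\\
\alpha_k(1+\alpha_k)q_{k+1}&=\Delta_k-h_k(g_{k+1}-g_k).
\end{aligned}
\end{equation}

Fix $\nu\in(0,1/250]$ and put $Q=3\kappa/(\chi\nu)$. We write $X\lesssim Y$ if $X\le Q^CY$, and $\varepsilon$ denotes any nonnegative quantity $\lesssim\eta r^2$. None of these constants depends on the exponent $M$ chosen below. Note that $\|z_{k+1}\|\lesssim\|z_k\|$. In Steps 1--4, the indices $k-2,\dots,k+1$ lie in the range where $\|z_i\|\le r$.

\paragraph{Step 1: a recent secant sees the whole state.}
We claim that
\begin{equation}\label{eq:see}
\widehat L_i\le L_k\quad\text{and}\quad\|z_k\|\lesssim\|\Delta_i\|\qquad\text{for some }i\in\{k-1,k-2\}.
\end{equation}
Always $\widehat L_{k-1}\le L_k$. If iteration $k-1$ is not a stall, then $\|x_{k-1}\|\le\|g_{k-1}\|\lesssim\|\Delta_{k-1}\|$, and the first identity in \eqref{eq:dq} bounds $q_{k-1}$. So $i=k-1$ works.

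If it is a stall, the guard gives $L_k\ge L_{k-1}\ge\widehat L_{k-2}$. The second identity gives $\|q_{k-1}\|\lesssim\|\Delta_{k-2}\|$. The first then gives $\|g_{k-1}\|\lesssim\|\Delta_{k-2}\|+\|\Delta_{k-1}\|$. Take the longer of the two steps.

\paragraph{Step 2: linearization.}
Work in an orthonormal eigenbasis of the matrix $H$ in \eqref{eq:flat}. Sums over eigenvalues $\lambda$ include multiplicity. Write $\ell=L_k$, $h=h_k$, $\alpha=\alpha_k$ and
\[
a=h\lambda-1,\qquad \omega^2=\lambda-1 .
\]
By \eqref{eq:flat}, $g_{i+1}-g_i=H\Delta_i+O(\eta r)$ and $2D_f(x_i,x_{i+1})=\langle\Delta_i,H\Delta_i\rangle+O(\eta r^2)$. Hence
\begin{equation}\label{eq:ray}
\widehat L_i\le\ell\quad\Longrightarrow\quad\sum_\lambda\lambda\,a\,\Delta_i(\lambda)^2\le\varepsilon .
\end{equation}

Replace $y_k$ by the value that the second identity in \eqref{eq:dq} gives for the gradient $Hx$. Then replace $z_{k+1}$ by the step \eqref{eq:step} for that gradient. Both vectors move by $\lesssim\eta r$. The quadratic forms in \eqref{eq:claim} below have coefficients $\lesssim1$, so they change by at most $\varepsilon$. We may therefore use the linear formulas.

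For a fixed eigenvalue, unmarked scalars refer to index $k$, primes to $k-1$, and plus signs to $k+1$.

\paragraph{Step 3: one eigenvalue.}
The linear step is
\begin{equation}\label{eq:lin}
(1+\alpha)x^+=-ax+\alpha y,\qquad(1+\alpha)y^+=y-\alpha\omega^2x^+ .
\end{equation}
Square the second equation and eliminate $\alpha y$ using the first. This gives
\begin{equation}\label{eq:mode}
(1+\alpha)^2\bigl(\omega^2(x^+)^2+(y^+)^2\bigr)-(\omega^2x^2+y^2)=\omega^2\bigl(a\Delta^2-h\lambda x^2\bigr).
\end{equation}
Put $e=(\omega^2+\nu^2)x^2+y^2$. If $a\le\nu$, then $|a|\le1$, and so
\[
\nu^2\bigl((1+\alpha)^2(x^+)^2-x^2\bigr)\le\nu^2\bigl(2\alpha|xy|+\alpha^2y^2\bigr)\le2\nu\alpha e .
\]
For these eigenvalues we obtain
\begin{equation}\label{eq:G}
\begin{gathered}
(1+\alpha)^2e^++\tfrac12h\lambda\omega^2x^2\le(1+2\nu\alpha)e+G,\\
G=\omega^2\bigl(a\Delta^2-\tfrac12h\lambda x^2\bigr).
\end{gathered}
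\end{equation}

\paragraph{Step 4: summation.}
Let $\zeta=\nu/\kappa\le2\nu\alpha$ and $M=\lceil C_2\nu^{-1}\ln Q\rceil$, where $C_2$ is a large absolute constant. Define
\[
V_k=\sum_\lambda\lambda^{-M}e_k(\lambda),\qquad
S_k=\frac12\sum_\lambda\lambda^{-M}h_k\lambda\omega^2x_k(\lambda)^2 .
\]
We shall prove
\begin{equation}\label{eq:claim}
(1+\alpha)^2V_{k+1}+S_k\le(1+C\nu\alpha)V_k+\tfrac14S_{k-1}+\zeta(V_{k-1}+V_{k-2})+\varepsilon .
\end{equation}
Write $\overline V=V_k+V_{k-1}+V_{k-2}$. Since $x^2\le e/\nu^2$, for $i\in\{k-1,k-2\}$ and any $t>0$,
\begin{equation}\label{eq:low}
\sum_{\lambda\le t}\Delta_i(\lambda)^2\lesssim t^M\,\overline V .
\end{equation}
We split the spectrum into three groups.

\emph{Low eigenvalues, $a<-\nu$.} Here $G\le0$.

\emph{High eigenvalues, $a>\nu$.} Their contribution to the left side of \eqref{eq:claim} is $\lesssim((1+\nu)\ell)^{-M}\|z_k\|^2$. With $i$ as in \eqref{eq:see}, the inequalities \eqref{eq:ray} and \eqref{eq:low} give
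\[
\|z_k\|^2\lesssim\|\Delta_i\|^2\lesssim\sum_{a\le\nu/2}\Delta_i(\lambda)^2+\varepsilon\lesssim\bigl((1+\nu/2)\ell\bigr)^M\,\overline V+\varepsilon .
\]
The contribution is therefore $\lesssim\exp(-M\nu/4)\,\overline V+\varepsilon$. For large $C_2$ it is at most $\frac12\zeta\overline V+\varepsilon$.

\emph{Resonant eigenvalues, $|a|\le\nu$.} We must bound $\sum\lambda^{-M}G$ over this group. If $\ell\le2$, then $\alpha\ge2^{-1/2}$, and \eqref{eq:lin} gives $G\le\nu\omega^2\Delta^2\le C\nu\alpha e$, which suffices.

Let $\ell>2$. By \eqref{eq:dq},
\[
\Delta=v-\frac{h\lambda}{1+\alpha}x,\qquad v=\gamma(1-h'\lambda)\Delta',\qquad\gamma=\frac{\alpha}{(1+\alpha)\alpha'(1+\alpha')} .
\]
Expand $\Delta^2$. Using $h\lambda\in[0.9,1.1]$ and $2.2|avx|\le10a^2v^2+x^2/8$, we get
\begin{equation}\label{eq:res}
G\le\omega^2\bigl((a+10a^2)v^2-x^2/5\bigr).
\end{equation}

Suppose first that $h'/h\in[1/2,2]$. Then $v^2\le3(\Delta')^2\le6(x^2+(x')^2)$ and $h'\lambda\ge0.45$. Hence
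\[
G\le12\nu\omega^2(x')^2\le\tfrac18h'\lambda\omega^2(x')^2,
\]
and the sum is at most $S_{k-1}/4$.

Suppose instead that $h'/h\notin[1/2,2]$. With $\lambda=\ell(1+a)$, inequality \eqref{eq:res} gives
\[
\lambda^{-M}G\le\lambda a(\Delta')^2\,\Theta(a),\qquad
\Theta(a)=\gamma^2(1+10a)(1-h'\lambda)^2(\lambda-1)\lambda^{-M-1}.
\]
On $[-\nu,\nu]$ the function $\Theta$ is positive, and $(\ln\Theta)'\le C-M/(1+a)\le0$. Consequently $a\Theta(a)\le a\Theta(0)$. Apply \eqref{eq:ray} with $i=k-1$, then \eqref{eq:low} and $\Theta(0)\lesssim\ell^{-M}$:
\[
\sum_{|a|\le\nu}\lambda^{-M}G\le\Theta(0)\Bigl(\varepsilon+\sum_{a<-\nu}\lambda(\Delta')^2\Bigr)\lesssim(1-\nu)^M\,\overline V+\varepsilon .
\]
For large $C_2$ this too is at most $\frac12\zeta\overline V+\varepsilon$. Adding the three groups proves \eqref{eq:claim}.

\paragraph{Step 5: conclusion.}
Put
\[
W_k=V_k+\tfrac14S_{k-1}+\zeta(5V_{k-1}+V_{k-2}).
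\]
Since $(1+\alpha_k)^2\le4$, inequality \eqref{eq:claim} gives
\[
(1+\alpha_k)^2W_{k+1}\le(1+C\nu\alpha_k)W_k+\varepsilon .
\]
Choose $\nu$ to be a small absolute multiple of $\delta$, so that $1+C\nu\alpha\le(1+\alpha)^\delta$ for $\alpha\in[0,1]$. Then
\[
W_{k+1}\le(1+\alpha_k)^{-2+\delta}W_k+\varepsilon .
\]
Iterate from $k_0+2$. The errors form a geometric series with sum $\lesssim\eta r^2$. Also $W_{k_0+2}\lesssim\|z_{k_0}\|^2$ and $\|z_k\|^2\lesssim\kappa^MW_k$. The lemma follows with $K=\kappa^MQ^C$; the case $k\le k_0+2$ is immediate. \qed

\section*{Appendix B: The Ceiling Decays More Slowly}

We prove Lemma~\ref{lem:ceiling}, keeping the normalization and the notation of \eqref{eq:lin}. The point is that the potential energy $U_k$ cannot fill the ceiling all the time. We use a cross term, as in hypocoercivity estimates \citep{villani2009}.

\paragraph{One eigenvalue.}
Put $u=\omega x$. We construct a quadratic form $J_\lambda$ such that, for an absolute constant $A$ and every $\alpha\in(0,1]$,
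\begin{equation}\label{eq:virial}
\begin{gathered}
0\le J_\lambda\le\tfrac14(u^2+y^2),\\
\alpha(u^+)^2\le J_\lambda-J_\lambda^++A\alpha\bigl((x^+)^2+(y^+)^2\bigr).
\end{gathered}
\end{equation}
Let $\omega_0$ be a large absolute constant. For $\omega<\omega_0$, take $J_\lambda=0$ and $A\ge\omega_0^2$. Otherwise take $J_\lambda=\phi/\omega$, where
\[
\phi(u,y)=(u+y)^2+20y^2 .
\]
The first line of \eqref{eq:virial} holds for large $\omega_0$. With $s=\alpha\omega$, it remains to prove
\begin{equation}\label{eq:phi}
s(u^+)^2\le\phi-\phi^++Cs(y^+)^2 .
\end{equation}
By \eqref{eq:lin}, $y=(1+\alpha)y^++su^+$.

If $s\ge1/2$, then $s^2(u^+)^2\le2y^2+8(y^+)^2$ and $(s+2)/s^2\le10$. Thus
\[
s(u^+)^2+\phi^+\le(s+2)(u^+)^2+22(y^+)^2\le20y^2+102(y^+)^2,
\]
which implies \eqref{eq:phi}.

If $s<1/2$, invert \eqref{eq:lin}:
\[
u=\frac{(1+\alpha-s^2)u^+-s(1+\alpha)y^+}{1-\alpha^2-s^2}=u^++O\bigl(\alpha|u^+|+s|y^+|\bigr).
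\]
Also $y=y^++su^++O(s|y^+|)$ and $\alpha\le s/\omega_0$. Therefore
\[
\phi-\phi^+\ge s(2-C/\omega_0)(u^+)^2-Cs|u^+y^+|-Cs(y^+)^2 .
\]
For large $\omega_0$, Young's inequality gives \eqref{eq:phi}.

\paragraph{Summation.}
Now let $\varepsilon$ denote errors of size at most $\kappa^C\eta r^2$. Up to such errors, the step is linear, $U_k=\frac12\sum_\lambda u_k(\lambda)^2$, and
\[
U_k+\tfrac12\|z_k\|^2=\E_k\le B_k .
\]
Let $J_k=\sum_\lambda J_\lambda(z_k)$ and $c_1=1/(1+A)$. Summing \eqref{eq:virial} gives $0\le J_k\le B_k/2+\varepsilon$ and
\[
2\alpha_kU_{k+1}\le J_k-J_{k+1}+2A\alpha_k(B_{k+1}-U_{k+1})+\varepsilon .
\]
Equivalently,
\[
\alpha_kU_{k+1}\le\tfrac{c_1}2(J_k-J_{k+1})+(1-c_1)\alpha_kB_{k+1}+\varepsilon .
\]
Put $Z_k=B_k-c_1J_k/2$, so that $(1-c_1/4)B_k-\varepsilon\le Z_k\le B_k$. By \eqref{eq:ceiling},
\[
Z_k\le Z_{k+1}+(2-c_1)\alpha_kB_{k+1}+\varepsilon\le\bigl(1+(2-c_1/2)\alpha_k\bigr)Z_{k+1}+\varepsilon .
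\]
Set $c_0=c_1/2$, divide by the factor on the right, and iterate. The errors again form a geometric series. The inequality $1+(2-c_0)\alpha\le(1+\alpha)^{2-c_0}$ completes the proof. \qed

\section*{Appendix C: Regular and Randomly Perturbed Objectives}

We first note that the conditions on $H$ in \eqref{eq:flat} come almost for free. Suppose $\|\gf(x)-T(x-x^*)\|\le\epsilon r$ on $B(x^*,r)$ for some matrix $T$. A gradient has zero circulation along every circle of radius $r$ about $x^*$, so $\|T-T^{\top}\|\le2\epsilon$. Testing along rays shows that the symmetric part of $T$ has its spectrum in $[\mu-\epsilon,L+\epsilon]$. Thus $T$ is within $2\epsilon$ of an admissible $H$, and $r$ is $(3\epsilon/\mu)$-flat.

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
For a quadratic, every radius is $0$-flat. Part 1 follows from Theorem~\ref{thm:main} and from Lemma~\ref{lem:decay}, which does not use the line search. In part 2, every $r\le\eta\mu/M_2$ is $\eta$-flat, so we may take $j_0=4n+\lceil\log_2(1+M_2r_0/\mu)\rceil$.

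In part 3, for every $\eta>0$ all sufficiently small radii are $\eta$-flat. Hence $\mathcal N<\infty$. For the rate, fix $\delta$ and the corresponding $K$. Choose $P\ge2$ with $P^\delta\ge2K$, and take $\eta=(2P)^{-2}$. Put $R_k=\sup_{i\ge k}\|z_i-z^*\|$, which tends to zero by \eqref{eq:ceiling}.

For large $k_0$, let $k$ be the first index with $t=\Pi_{k_0}/\Pi_k\le1/P$. Then $t\ge1/(2P)$. Lemma~\ref{lem:decay}, applied with $r=R_{k_0}$ at every index from $k$ on, gives
\[
R_k^2\le2Kt^{2-\delta}R_{k_0}^2\le t^{2-2\delta}R_{k_0}^2 .
\]
Iteration yields $R_k^2=O(\Pi_k^{-2+2\delta})$. Since $\delta$ is arbitrary and $\E_k\le LR_k^2/2$, the claim follows.
\end{proof}

The next lemma is a standard form of quantitative differentiation, going back to \citet{dorronsoro1985}. We include a proof.

\begin{lemma}\label{lem:qd}
Let $F:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, let $\Omega$ be a ball of radius $\varrho$, and put $\varrho_j=2^{-j}\varrho$. Call $j\ge0$ bad for $x$ if no affine map is uniformly within $\vartheta\varrho_j$ of $F$ on $B(x,\varrho_j)$. The average over $x\in\Omega$ of the number of bad $j$ is bounded by a constant depending only on $d$ and $\vartheta$.
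\end{lemma}

\begin{proof}
Subtract a constant from $F$ and cut it off outside $3\Omega$, so that $\|\nabla F\|_{L^2}^2\le C_d|\Omega|$. Let $\Phi_j(x)$ be the average of
\[
\varrho_j^{-2}\|F(x+v)-2F(x)+F(x-v)\|^2
\]
over $\|v\|\le\varrho_j$. For every frequency $w$ we have $\sum_j\min\{\varrho_j^{-2},\varrho_j^2\|w\|^4\}\le C\|w\|^2$. Plancherel's theorem thus gives $\sum_j\int\Phi_j\le C_d|\Omega|$.

If $j$ is bad for $x\in\Omega$, the average of $\Phi_j$ over $B(x,\varrho_j)$ is at least some $c(d,\vartheta)>0$. Otherwise, rescaling and the Arzel\`a--Ascoli theorem would produce a continuous, non-affine map on the unit ball whose second differences all vanish. Integrate this lower bound over $x\in\Omega$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tilt}]
The perturbed minimizer $x^*_\xi=(\gf)^{-1}(\xi)$ lies in $\Omega=B(x^*,\sigma/\mu)$. Since $\gf$ is $L$-Lipschitz, the density of $x^*_\xi$ is at most $\kappa^d/|\Omega|$. By Rademacher's theorem, $\gf$ is almost surely differentiable at $x^*_\xi$. This proves the first assertion.

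Apply Lemma~\ref{lem:qd} to $F=\gf/L$ with $\vartheta=\eta/(12\kappa)$. Suppose $j$ is not bad for $x^*_\xi$. Then $\gf-\xi$ is within $2\vartheta L\varrho_j$ of a linear function of $x-x^*_\xi$ on $B(x^*_\xi,\varrho_j)$. By the observation opening this appendix, every radius in $(\varrho_j/2,\varrho_j]$ is $\eta$-flat for the perturbed objective.

Hence the expected number of rough radii $r_j\le\sigma/\mu$ is bounded in terms of $\kappa,\chi,d$. The number of larger radii is at most $1+\log_2(1+\mu r_0/\sigma)$, and $r_0\le\sqrt{2\kappa}\,(\|x_0-x^*\|+\sigma/\mu)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section*{Appendix D: A Self-Similar Run}

We prove Theorem~\ref{thm:lower} by prescribing values and gradients at the evaluated points and then interpolating. All these points lie on the first coordinate axis of $\mathbb R^2$. At an accepted point $(u,0)$ the gradient will be $(\lambda u,0)$. Accepted steps therefore follow \eqref{eq:lin}; let $T_\alpha$ be its $2\times2$ matrix.

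Each period consists of $m$ short steps, each preceded by a rejection, followed by one long step that spends all the savings.

\paragraph{The long step.}
For $\bar\rho\in[0.7,0.75]$, put
\[
\lambda=1+\frac{3(1+2\bar\rho)(2+3\bar\rho)}{2+5\bar\rho},\qquad
\bar y=-\frac{3\bar\rho(1+2\bar\rho)}{2+5\bar\rho}.
\]
Substitution gives $T_{1/2}(1,\bar y)=-\bar\rho\,(1,\bar y)$. As $\bar\rho$ increases, $\lambda$ increases through an interval $I\subset[6.36,6.55]$, and $-\bar y\in[0.91,0.98]$. The eigenvalue $-\bar\rho$ is simple, because $\det T_{1/2}=\frac49(1-\lambda/4)<0$.

By Lemma~\ref{lem:id}, the perturbation of this step on $\lambda u^2/2$ is
\[
\bar b=\Bigl(\frac32\bar\rho^2-1\Bigr)\frac{\lambda+\bar y^2}2+\frac{(\lambda-1)\bar\rho^2}4 .
\]
It is below $-0.29$ at the left endpoint of $I$ and above $0.19$ at the right endpoint.

A trial from $(1,\bar y)$ with $L_k=\lambda$ lands at $\bar t=\bar y/(1+\sqrt\lambda)\in[-0.28,-0.25]$. Since $\bar\rho^5<0.24$ and $\bar\rho^3>0.34$, the points $(-\bar\rho)^j$ and $(-\bar\rho)^j\bar t$, for $j\ge0$, are distinct. Any two of them, $u$ and $u'$, satisfy
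\begin{equation}\label{eq:sep}
|u-u'|\ge c\max\{|u|,|u'|\}.
\end{equation}

\paragraph{One period.}
Fix a small absolute constant $\theta>0$. Let $\tau\le\theta$ be sufficiently small, and put $m=\lfloor\theta/\tau\rfloor$. All estimates below are uniform in $\lambda\in I$.

Since $T_\tau^m$ is within $O(\theta)$ of the identity, $T_{1/2}T_\tau^m$ has a real eigenvalue $-\rho=-\bar\rho+O(\theta)$ with eigenvector $(x_0,y_0)=(1,\bar y+O(\theta))$. Both are continuous in $\lambda$. Put $(x_i,y_i)=T_\tau^i(x_0,y_0)$ for $i\le m$, and $x_{m+1}=-\rho$. From \eqref{eq:lin}, for $i<m$,
\begin{equation}\label{eq:incr}
\begin{aligned}
x_{i+1}-x_i&=\tau\bigl(\bar y-1+O(\theta)\bigr),\\
y_{i+1}-y_i&=\tau\bigl(1-\lambda-\bar y+O(\theta)\bigr).
\end{aligned}
\end{equation}
Both increments lie in $[-C\tau,-\tau]$.

At $x_i$, prescribe the value $\lambda x_i^2/2$, except that at $x_m$ we subtract
\[
\beta=(\lambda/4-1)\,\lambda\,(x_m-x_{m-1})^2/2=O(\tau^2).
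\]
The secant estimates of the accepted steps are then
\[
\widehat L_i=\lambda\quad(i\le m-2),\qquad\widehat L_{m-1}=4,\qquad\widehat L_m=\lambda+O(\tau^2).
\]
Set $L_0=\widehat L_m$. By \eqref{eq:incr}, the short steps are not stalls. The guard has no effect after the long step, since $\widehat L_m>4$.

For $i<m$, the first trial lands at $t_i=y_i/(1+\sqrt\lambda)$, with an additional term $O(\tau^2)$ when $i=0$. At $t_i$, prescribe the value $\lambda t_i^2/2$ and the gradient $(\lambda t_i,G_i)$, where
\[
G_i=\Gamma(x_i-t_i),\qquad\Gamma^2=\lambda\Bigl(\frac1{3\tau^2}-\lambda\Bigr).
\]
This trial has secant estimate $1/(3\tau^2)$. By \eqref{eq:b}, its perturbation is
\[
\frac{\alpha^2}{2(1+\alpha)}G_i^2+O(1)\ge c\tau^{-2},\qquad\text{where }\alpha=\lambda^{-1/2}+O(\tau^2).
\]
Each short step has $b_i\le0$ and $b_i=O(\tau)$, so $-C\theta\le p_i\le0$ for $i<m$. Hence the first trial is rejected, backtracking sets $L_i=\tau^{-2}$, and the short step is accepted.

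Iteration $m$ has proposal $4$, so $\alpha_m=1/2$ and $\frac32p_m=\bar b+O(\theta)$. By the intermediate value theorem we can fix $\lambda\in I$ with $p_m=0$. The long step is accepted, and afterwards
\[
z_{m+1}=-\rho z_0,\qquad L_{m+1}=L_0,\qquad p_m=0 .
\]

For period $j$, multiply all points and gradients by $(-\rho)^j$ and all values by $\rho^{2j}$. The algorithm is invariant under this scaling, so the pattern repeats forever. Add the origin, with value and gradient zero.

\paragraph{Interpolation.}
By \citet{taylor2017}, finitely many triples $(u_i,\tilde g_i,\tilde f_i)$ are the points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if, for all $i,j$,
\begin{equation}\label{eq:interp}
\tilde f_i-\tilde f_j-\langle\tilde g_j,u_i-u_j\rangle\ge\frac1{2\Lambda}\|\tilde g_i-\tilde g_j\|^2 .
\end{equation}
The Arzel\`a--Ascoli theorem extends this to countable sets. We apply it with $\Lambda=\kappa-1$ to our data after subtracting $\frac12\|\cdot\|^2$.

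The left side of \eqref{eq:interp} equals $\frac{\lambda-1}2\|u_i-u_j\|^2$, up to the corrections $\beta\rho^{2j}$. In each period, the accepted points form one cluster and the rejected points another, each of relative diameter $O(\theta)$. For small $\theta$, points of different clusters satisfy \eqref{eq:sep}, so the $O(\tau^2)$ corrections are negligible between clusters.

Within a cluster, only pairs containing $x_m$ are affected. For these, $|x_i-x_m|\ge|x_{m-1}-x_m|$, and
\[
\lambda-1-(\lambda/4-1)\lambda>1\qquad\text{on }I .
\]
Thus the left side is always at least $\frac12\|u_i-u_j\|^2$.

By \eqref{eq:incr}, the points $t_i$ decrease by at least $c\tau$ at each step, while $G_i$ changes by $O(\Gamma\tau)$. Together with \eqref{eq:sep}, this gives
\[
\|\tilde g_i-\tilde g_j\|\le C_3\tau^{-1}\|u_i-u_j\|
\]
for all pairs, with $C_3$ absolute. Hence \eqref{eq:interp} holds for $\tau=C_3/\sqrt{\kappa-1}$. Adding back $\frac12\|\cdot\|^2$ gives $f\in\mathcal S_{\kappa,1}$, with $m\ge c\sqrt\kappa$. This proves part 1.

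For part 2, keep only the data of the first $J$ periods and their final point. Add the data of $\lambda\|x\|^2/2$ on a countable dense subset of the ball $B(0,c\tau\rho^J)$. For a pair consisting of a retained point $u$ and a point of this ball, the only new term on the left of \eqref{eq:interp} comes from the second gradient component at $u$. Its size is at most $C\tau^{-1}|u|\cdot c\tau\rho^J$, which is a small multiple of $u^2$ when $c$ is small. So \eqref{eq:interp} still holds, after enlarging $C_3$ if necessary.

The resulting function is quadratic on the ball, and at most $J+C\ln\kappa$ of the radii $r_j$ exceed the radius of the ball. The first $J$ periods contain $Jm$ active iterations. \qed

\end{document}
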